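\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Decomposed Mutual Information Estimation with $N$ Subviews\\ Matches InfoNCE with $K^N$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive bound with $K$ samples measures at most $\log K$ nats of mutual information (MI). Decomposed Estimation of Mutual Information (DEMI) raises this cap to $N\log K$ by summing conditional bounds over $N$ subviews, but its tightness has been established only as $K\to\infty$. We determine what it captures at finite $K$. For every joint distribution with finite MI, DEMI with the best $N$ subviews equals InfoNCE with $K^N$ samples up to a factor $1\pm O(1/\log K)$, uniformly in $N$. The upper constant is optimal for every $K$, and the lower constant is optimal for $K=2$ and for $K\ge50$. With $K$ fixed and $N\to\infty$, DEMI recovers at least a fraction $1-1/K$ of the MI, and this fraction is optimal. Capturing $(1-\epsilon)I$ out of $I$ nats takes at least $(0.772\ldots-O(\epsilon))\,I/\epsilon$ negative samples in total. High-dimensional product distributions attain this leading constant, whereas InfoNCE needs $e^{(1-\epsilon)I}$ samples.
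\end{abstract}

\section{Introduction}

Many self-supervised methods learn by matching two views $x$ and $y$ of the same datum. A critic receives $x$ and must recognize $y$ among $K$ candidates. Its log-likelihood gives the InfoNCE lower bound on the mutual information (MI) between the views \citep{oord,poole}. The bound never exceeds $\log K$, so the number of candidates has to grow exponentially with the information to be measured.

\citet{sordoni} proposed to reveal $x$ gradually, through $N$ subviews, and to bound each term of the resulting chain rule separately. They called the sum DEMI. They proved that each term is a lower bound, identified its optimal critic, and showed that it becomes tight as $K\to\infty$. They also observed that the cap of the sum is $N\log K$. However, InfoNCE is tight as $K\to\infty$ as well, and a higher cap need not be reached. These results leave open whether a given distribution has any subviews that help, and how much the best subviews can gain.

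Our starting point is that choosing one item out of $K^N$ amounts to $N$ successive choices out of $K$. Hide $x$ in a list of independent samples and disclose its position one base-$K$ digit at a time. Whatever the distribution, one digit can multiply the conditional density of $y$ by at most $K$. We show that a contrastive bound with $K$ candidates loses only a small fraction of the information in such a step. We also show that no other subviews do much better.

Intermediate distributions are also used in annealing and in telescoping density-ratio estimation \citep{rhodes,brekelmans,chehab}. There, one is free to design a path between two distributions. In DEMI the path must consist of the conditional laws of $y$ given views computed from $x$ alone, so the existence of a good path is part of the problem.

We make three contributions. First, we prove that optimally decomposed DEMI is equivalent to InfoNCE with $K^N$ samples (Theorem~\ref{thm:main}). Second, we replace the asymptotic tightness of the conditional bound by multiplicative guarantees at finite $K$, and give two constructions of subviews to which they apply. Third, we determine the leading constant in the total number of negatives that DEMI requires. All results concern the population objective with unrestricted critics and exact conditional negatives, which is the setting of Proposition~1 of \citet{sordoni}.

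\section{Problem Setting}

All variables take values in standard Borel spaces, and logarithms are natural. We assume only that $I=I(x;y)<\infty$. We write $L=L(x,y)$ for the density of $p(x,y)$ with respect to $p(x)p(y)$, so that $I=\E\log L$.

\subsection{InfoNCE Bound}

Draw $(x,y_1)\sim p(x,y)$ and independent negatives $y_2,\dots,y_K\sim p(y)$. The best value of InfoNCE over all critics $\psi$, which may take the value $-\infty$, is
\begin{equation}
I_K(x;y)=\sup_\psi\ \E\left[\log\frac{e^{\psi(x,y_1)}}{\frac1K\sum_{k=1}^Ke^{\psi(x,y_k)}}\right]\le\min\{I,\log K\}.
\label{eq:nce}
\end{equation}
If $x'$ is a function of $x$, the conditional bound $I_K(x;y\mid x')\le I(x;y\mid x')$ is defined in the same way, with the negatives drawn from $p(y\mid x')$.

Negatives can be drawn for either view. Our benchmark is
\[
C_M=I_M(y;x),
\]
the optimal InfoNCE value with $M$ candidates for $x$; in particular $C_1=0$. For exchangeable views, such as two augmentations of one image, $C_M=I_M(x;y)$. In general the two differ by a factor of at most $1+1/\log M$, by Proposition~\ref{prop:ceiling} with $N=1$.

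\section{How Much Information a Decomposition Captures}

A \emph{chain of subviews} is a sequence $x^1,\dots,x^N$ that is conditionally independent of $y$ given $x$, and in which $x^{n-1}$ is a function of $x^n$. Like data augmentations, subviews may use independent noise. We take $x^0$ to be constant, so the first term below is an ordinary InfoNCE bound. The best value of DEMI is
\begin{equation}
D_{N,K}=\sup_{x^1,\dots,x^N}\ \sum_{n=1}^N I_K(x^n;y\mid x^{n-1}).
\label{eq:demi}
\end{equation}
The sum uses $N(K-1)$ negatives, and the bound of \citet{sordoni} reads $D_{N,K}\le\min\{I,N\log K\}$. Put
\[
c_K=(K-1)\log\frac K{K-1}\in\Big[1-\frac1K,\,1\Big),\qquad \Gamma_K=1+\frac{c_K}{\log K}\in(1,2].
\]

\begin{theorem}[\textbf{Capacity of DEMI}]
\label{thm:main}
Let $\gamma_K=1/\Gamma_K$ if $K=2$ or $K\ge50$, and $\gamma_K=1/4$ otherwise. For every joint distribution with finite MI and all $N\ge1$, $K\ge2$,
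\begin{equation}
\gamma_K\,C_{K^N}\ \le\ D_{N,K}\ \le\ \Gamma_K\,C_{K^N}.
\label{eq:main}
\end{equation}
\begin{enumerate}
\item For every $N$ and $K$, the constant $\Gamma_K$ cannot be decreased.
\item For every $K$, no lower constant greater than $1/\Gamma_K$ holds for all $N$.
\end{enumerate}
\end{theorem}

For example, with one negative per term we have $\frac12C_{2^N}\le D_{N,2}\le2C_{2^N}$, and both constants are optimal. We derive the lower bound in Sec.~\ref{sec:list} and properties 1 and 2 in Sec.~\ref{sec:examples}. The upper bound is part of the next proposition, in which
\[
\omega(w)=\frac{\log(1+w)}w,\qquad j_K(t)=\int_1^t\omega\Big(\frac s{K-1}\Big)\frac{ds}s .
\]

\begin{prop}[\textbf{Limits of Any Decomposition}]
\label{prop:ceiling}
For all $N\ge1$ and $K\ge2$:
\begin{enumerate}
\item $D_{N,K}\le N\,\E\,j_K(L^{1/N})\le c_KI$.
\item $D_{N,K}\le\Gamma_K\min\{I_{K^N}(x;y),\,I_{K^N}(y;x)\}$.
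\item $I-D_{N,K}\ge\dfrac N2\log\Big(1+\dfrac{e^{I/N}-1}K\Big)$.
\end{enumerate}
\end{prop}

The proof is in Sec.~\ref{app:ceiling}. Each term of Eq.~\ref{eq:demi} is at most the expectation of a concave function of its pointwise MI. The sum is therefore at most what an even split of $\log L$ into $N$ parts would give. We then exhibit one critic for InfoNCE with $K^N$ samples that matches this value up to the factor $\Gamma_K$.

\section{Conditional Bounds with Few Negatives}

For the lower bound we need to know when a conditional term is nearly tight at finite $K$. An additive error is not enough for Theorem~\ref{thm:main}, because it would be paid $N$ times however small the MI is. Let $\varphi(t)=t\log t-t+1$. For real $B>1$ define
\[
\kappa_{B,K}=\E\,\varphi\Big(\frac BK\Bin(K,1/B)\Big),\qquad
\eta_{B,K}=\min\left\{\frac{\kappa_{B,K}}{\log B-1+1/B},\ \frac BK\Big(1-\big(1-\tfrac1B\big)^K\Big)\right\}<1 .
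\]

\begin{prop}[\textbf{Conditional InfoNCE at Finite $K$}]
\label{prop:tight}
Let $x'$ be a function of $x$, and suppose that $p(\cdot\mid x)\le B\,p(\cdot\mid x')$ almost surely, as laws of $y$. Let $b=I(x;y\mid x')-I_K(x;y\mid x')$ be the bias.
\begin{enumerate}
\item $b\le\kappa_{B,K}$.
\item $b\le\eta_{B,K}\,I(x;y\mid x')$.
\item If $x$ is uniform on two values given $x'$, then $b\le\frac1K I(x;y\mid x')$.
\item $\kappa_{K,K}<0.574$, and $\kappa_{B,K}\le\frac{B-1}{2K}+O_B(K^{-2})$.
\end{enumerate}
\end{prop}

See Sec.~\ref{app:tight} for the proof. The hypothesis looks restrictive, since $L$ is typically huge or unbounded. We now show that the choice of subviews can always enforce it.

\subsection{List Subviews}
\label{sec:list}

Fix an integer $B\ge2$ and let $m=B^{N-1}$. Place $x$ at a uniform position $J\in\{0,\dots,m-1\}$ in a list whose other entries are independent draws from $p(x)$. Let $x^n$ consist of the list and the first $n-1$ of the $N-1$ base-$B$ digits of $J$. Then $x^1$ is the list alone, and $x^N$ determines $x$. The construction uses no knowledge of $p(y\mid x)$.

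\begin{prop}[\textbf{List Subviews}]
\label{prop:list}
This chain has the following properties:
\begin{enumerate}
\item $p(\cdot\mid x^n)\le B\,p(\cdot\mid x^{n-1})$ for $2\le n\le N$.
\item $\sum_{n=2}^NI(x^n;y\mid x^{n-1})=C_m$.
\item $I_K(x^1;y)\ge(C_{Km}-C_m)/\Gamma_K\ge0$.
\end{enumerate}
\end{prop}

The proof is in Sec.~\ref{app:list}. Take $B=K$ and apply Proposition~\ref{prop:tight} to each term with $n\ge2$. This gives
\begin{equation}
D_{N,K}\ \ge\ \frac{C_{K^N}-C_{K^{N-1}}}{\Gamma_K}+(1-\eta_{K,K})\,C_{K^{N-1}}\ \ge\ \min\Big\{\frac1{\Gamma_K},\,1-\eta_{K,K}\Big\}\,C_{K^N}.
\label{eq:lower}
\end{equation}
The minimum is at least $1/4$, because $\Gamma_K\le2$ and $(1-1/K)^K\ge1/4$. For $K=2$, property 3 of Proposition~\ref{prop:tight} replaces $1-\eta_{2,2}$ by $1/2=1/\Gamma_2$. For $K\ge50$ we have $c_K\ge0.98$ and $\log K>3.9$, so
\[
\eta_{K,K}\le\frac{0.574}{\log K-1}\le\frac{0.98}{0.98+\log K}\le1-\frac1{\Gamma_K}.
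\]
This proves the lower bound in Eq.~\ref{eq:main}.

\subsection{Masked Digit Subviews}

A list subview is exponentially long. One might suspect that the gain comes from the extra samples stored in it. In fact, almost the same value is obtained by masking digits in a fixed encoding of $x$.

By the quantile transform, we can compute from $x$ a uniform variable $u\in[0,1)$ that determines $x$. Independent noise is needed only if $p(x)$ has atoms. Let $B$ be a prime power and $d\ge N$. Regard the first $d$ base-$B$ digits of $u$ as the coordinates of an element $z$ of the field $\mathbb F_{B^d}$ over $\mathbb F_B$. For a nonzero $a\in\mathbb F_{B^d}$, let $x^n$ be the product $az$ with its last $N-n$ coordinates masked.

\begin{prop}[\textbf{Masked Digit Subviews}]
\label{prop:digit}
Let $M=KB^{N-1}$ and $\delta>0$. For every sufficiently large $d$,
\[
\sum_{n=1}^NI_K(x^n;y\mid x^{n-1})\ \ge\ (1-\eta_{B,K})\Big(1-\frac1{\log M}\Big)C_M-\delta
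\]
holds on average over a uniform nonzero $a$, and hence for some fixed $a$.
\end{prop}

See Sec.~\ref{app:digit} for the proof. If $K$ is a prime power and $p(x)$ has no atoms, deterministic subviews thus achieve $(1-O(1/\log K))\,C_{K^N}$. This construction needs the quantile transform rather than samples of $p(x)$, and $d$ depends on the joint distribution.

\subsection{Number of Negative Samples}

We next ask how to divide a budget of negatives between $N$ and $K$. For $I>0$ and $0<\epsilon<1/2$, let $n_\epsilon$ be the least value of $N(K-1)$ for which $D_{N,K}\ge(1-\epsilon)I$. Let
\[
\beta=\min_{\lambda>0}\frac{e^\lambda-1}{2\lambda^2}=0.772\ldots,\qquad\text{attained at }\lambda_*=1.593\ldots
\]

\begin{prop}[\textbf{Optimal Budget}]
\label{prop:budget}
The following hold:
\begin{enumerate}
\item $D_{N+1,K}\ge(1-\frac1K)\,C_{2^N}$ and $\lim_{N\to\infty}D_{N,K}\ge(1-\frac1K)\,I$. In both, the constant is optimal for every $K$.
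\item For every distribution with $I>0$, $\ n_\epsilon\ge(1-2\epsilon)^2\,\beta I/\epsilon$.
\item If $(x,y)$ consists of $\ell$ independent copies of a fixed pair with positive finite MI, then
\[
\limsup_{\ell\to\infty}\ n_\epsilon/I\le\beta/\epsilon+O(1),
\]
where the implied constant is absolute.
\end{enumerate}
\end{prop}

The proof is in Sec.~\ref{app:budget}. The chain that attains property 3 reveals about $\lambda_*\approx1.6$ nats per subview and uses $K\approx1.23/\epsilon$. InfoNCE needs $K\ge e^{(1-\epsilon)I}$ for the same accuracy.

\section{Synthetic Examples}
\label{sec:examples}

The first three examples concern the sharpness of the constants. The last shows that the choice of subviews matters.

\paragraph{Erasures} Let $x$ be a string of $N$ independent uniform symbols from an alphabet of size $q$. Let $y=x$ with probability $\tau$, and let $y$ be blank otherwise. A blank $y$ says nothing about which candidate for $x$ is the true one, so $C_{K^N}\le\tau N\log K$.

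Take the prefixes of $x$ as subviews. In term $n$, the ratio $p(y\mid x^n)/p(y\mid x^{n-1})$ is $1$ for a blank candidate, $q$ for a candidate that extends $x^n$, and $0$ otherwise. Use its logarithm as the critic. Some negative extends $x^n$ with probability at most $K/q$, and this event contributes $O_K(q^{-1}\log q)$. Let $W\sim\Bin(K-1,\tau)$ count the negatives that are not blank. As $q\to\infty$, each term tends to
\[
\tau\log K+(1-\tau)\,\E\log\frac K{K-W}=\tau(\log K+c_K)+O_K(\tau^2).
\]
Letting $\tau\to0$ proves property 1 of Theorem~\ref{thm:main}. Now take $N=1$ and exchange the two views. Then $D_{1,K}=I_K(x;y)\le\tau\log K$, by Lemma~\ref{lem:basic}(a) and data processing, while $C_K$ tends to the displayed value. This proves property 2.

\paragraph{Identical views} The preceding proof of property 2 uses the asymmetry of InfoNCE, but a loss of order $1/\log K$ also occurs for exchangeable views and large $N$. Let $x=y$ be uniform on $K^N$ symbols. Lemma~\ref{lem:basic}(b) gives $C_{K^N}\ge N\log K-\log2$. Property 3 of Proposition~\ref{prop:ceiling} then gives
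\[
\limsup_{N\to\infty}\frac{D_{N,K}}{C_{K^N}}\le1-\frac{\log(2-1/K)}{2\log K}.
\]

\paragraph{Weak dependence} Let $x$ and $y$ be uniform signs with correlation $\rho>0$. We show in Sec.~\ref{app:budget} that $\sup_ND_{N,K}/I\to1-1/K$ as $\rho\to0$.

\paragraph{Secret sharing} Let $x$ consist of $N$ independent uniform vectors in $\mathbb F_2^\ell$, and let $y$ be their sum. If the vectors are unmasked one at a time, only the last term is nonzero, and the sum is at most $\log K$. Yet $C_{K^N}\to N\log K$ as $\ell\to\infty$. Good subviews thus gain a factor of order $N$ over the obvious ones.

\section{Related Works}

InfoNCE is due to \citet{oord}. \citet{poole} proved that it is a lower bound, and \citet{ma} studied its optimal critic. The closest work is \citet{sordoni}, whose objective we analyze; a related contrastive bound appears in \citet{foster}. \citet{ryu} identify the optimal InfoNCE value as a $K$-way Jensen--Shannon divergence and propose a plug-in estimator, which is not a lower bound. \citet{song} and \citet{dorent} exceed the usual cap by changing or transforming a single objective. Among methods with intermediate distributions, \citet{rhodes} introduce telescoping ratio estimation, and \citet{chehab} prove benefits of annealing for normalizing constants. \citet{brekelmans} give annealed MI bounds that require a known marginal or joint density. We know of no earlier characterization of Eq.~\ref{eq:demi} for general distributions. The limits of \citet{mcallester} apply to lower bounds computed from samples alone. They do not conflict with our results, which assume a sampler for $p(y\mid x^{n-1})$.

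Several ingredients are classical. The list is a random codebook \citep{shannon}, and resolving an index digit by digit is the idea behind multilevel coding \citep{imai} and hierarchical softmax \citep{morin}. Masking a random field multiple is universal hashing \citep{carter}. We compare bounded variables with two-point variables as in \citet{hoeffding}, and divergences through their generators as in \citet{sason}. Finally, $(\Gamma_K-1)/(K-1)$ is the contraction coefficient of the coloring channel computed by \citet{gu}. The case $N=1$ of our upper bound can also be deduced from their result.

\section{Conclusion}

With suitable subviews, $N$ contrastive problems of size $K$ measure as much information as one problem of size $K^N$, up to a factor that tends to one as $K$ grows, and no subviews measure appreciably more. We have not determined the optimal lower constant for $3\le K\le49$; it lies between the constant in Eq.~\ref{eq:lower} and $1/\Gamma_K$. We have also not bounded the cost of learning the critics or of sampling the conditional negatives. It would be useful to identify distributions for which both can be done efficiently.

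\appendix
\section{Derivations}

\subsection{Basic Properties of InfoNCE}

We use two elementary lemmas, for which we claim no novelty. We write $\E_0$ for the expectation under which $x,y,y_1,\dots,y_K$ are independent with their marginal laws. Let
\[
f_K(t)=t\log t-(t+K-1)\log\frac{t+K-1}K .
\]
Then $f_K(0)=c_K$, $f_K(1)=f_K'(1)=0$ and $f_K''(t)=\frac{K-1}{t(t+K-1)}$. Also $f_K(t)/t\to\log K$ as $t\to\infty$.

\begin{lemma}
\label{lem:basic}
Let $J$ be the position of the positive after the $K$ candidates are shuffled uniformly, and let $\bar L=\frac1K\sum_kL(x,y_k)$.
\begin{enumerate}
\item[(a)] $I_K(x;y)=I(J;x,y_{1:K})=I(x;y)-\E_0\,\varphi(\bar L)$.
\item[(b)] If $g(x,y)\ge0$ has mean one under $p(y)$ for almost every $x$, then $I_K(x;y)\ge\E\log\frac{Kg}{g+K-1}$.
\item[(c)] $I_K(x;y)\le\E_0f_K(L)=\E\,j_K(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The objective in Eq.~\ref{eq:nce} is $\log K$ minus the cross-entropy of a softmax prediction of $J$. The posterior probability of $J=k$ is proportional to $L(x,y_k)$. Hence $\psi=\log L$ is optimal, with value $I(J;x,y_{1:K})$. Substituting this critic gives $I(x;y)-\E_0[L(x,y_1)\log\bar L]$. By symmetry the last expectation equals $\E_0[\bar L\log\bar L]=\E_0\varphi(\bar L)$.

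(b) Take $\psi=\log g$ and apply Jensen's inequality to the negatives.

(c) The candidates are independent given $(x,J)$, and $J$ is independent of $x$. Thus $I(J;x,y_{1:K})\le\sum_kI(J;y_k\mid x)$. Given $x$, the density of $y_k$ with respect to $p(y)$ is $L$ if $J=k$ and $1$ otherwise. Each summand therefore equals $\frac1K\E_0f_K(L)$. Next,
\begin{equation}
t\,j_K(t)=f_K(t)+c_K(t-1)\qquad(t>0).
\label{eq:j}
\end{equation}
Indeed, after division by $t$, both sides vanish at $1$ and have derivative $\frac{K-1}{t^2}\log(1+\frac t{K-1})$. The right side of Eq.~\ref{eq:j} vanishes at $t=0$, and $\E_0L=1$. A change of measure gives $\E_0f_K(L)=\E\,j_K(L)$. These expectations are finite because $|j_K(t)|\le|\log t|$.
\end{proof}

Conditioning on $x'$ and averaging gives the same statements for $I_K(x;y\mid x')$. In that case $L$ is replaced by the density of $p(y\mid x)$ with respect to $p(y\mid x')$, and under $\E_0$ all candidates are drawn from $p(y\mid x')$.

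The second lemma is a form of the monotone l'H\^opital rule.

\begin{lemma}
\label{lem:ratio}
Let $B>1$. Let $F$ and $G$ be continuous on $[0,B]$ and $C^2$ on $(0,B]$, with $F(1)=F'(1)=G(1)=G'(1)=0$. Suppose that $G''>0$ and that $F''/G''$ is strictly increasing. Then $F\le\theta G$ on $[0,B]$, where $\theta=F(B)/G(B)\le F''(B)/G''(B)$.
\end{lemma}

\begin{proof}
By Taylor's formula at $1$, $\theta$ is an average of $F''/G''$ over $(1,B)$ with weight $(B-t)G''(t)$. So $\theta=F''(t_0)/G''(t_0)$ for some $t_0\in(1,B)$. On $[0,t_0]$ the function $\theta G-F$ is convex with a double zero at $1$, and hence nonnegative. On $[t_0,B]$ it is concave and nonnegative at both ends.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}}
\label{app:ceiling}

\begin{proof}
\emph{Property 1.} Fix a chain. Replacing $x^N$ by $(x^N,x)$ only enlarges the class of critics in the last term, so we may assume that $x^N$ determines $x$. Let $r_n$ be the density of $p(y\mid x^n)$ with respect to $p(y\mid x^{n-1})$. It exists because the conditional MI is finite, and $\prod_nr_n=L$ almost surely under the joint law.

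The function $\omega(w)=\int_0^1(1+aw)^{-1}da$ is decreasing. Hence $\lambda\mapsto j_K(e^\lambda)$ is concave. It vanishes at $0$, where its slope is $\omega(\frac1{K-1})=c_K$. By Lemma~\ref{lem:basic}(c) and concavity,
\begin{equation}
\sum_nI_K(x^n;y\mid x^{n-1})\le\E\sum_nj_K(r_n)\le N\,\E\,j_K(L^{1/N})\le N\,j_K(e^{I/N})\le c_KI .
\label{eq:concave}
\end{equation}

\emph{Property 2.} Let $M=K^N$ and $\sigma=\frac{c_K}{\Gamma_K}\cdot\frac M{M-1}$. We have $0<\sigma<1$, since
\[
\frac{\Gamma_K}{c_K}=\frac1{c_K}+\frac1{\log K}>1+\frac1{K-1}\ge\frac M{M-1}.
\]
Put $g(t)=1-\sigma+\sigma t$ and $\Lambda(t)=\log\frac{Mg(t)}{g(t)+M-1}$. The function $g(L)$ has mean one when either view is averaged over its marginal. By Lemma~\ref{lem:basic}(b), both $I_M(x;y)$ and $I_M(y;x)$ are at least $\E\Lambda(L)$. By property 1, it suffices to show that
\[
H(t):=\Gamma_K\Lambda(t)-Nj_K(t^{1/N})\ge0\qquad\text{for all }t>0 .
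\]
We have $H(1)=0$. By Eq.~\ref{eq:j}, $j_K(\infty)=\log K+c_K=\Gamma_K\log K$, so $H(\infty)=0$ too. Differentiation gives $tH'(t)=1/U(t)-1/V(t)$, where
\[
U(t)=\frac{g(t)\,(g(t)+M-1)}{c_KMt},\qquad
V(t)=\frac1{\omega\big(t^{1/N}/(K-1)\big)}=\int_0^1\Big(1+\frac{t^{1/N}}{K-1}\Big)^ada .
\]
The function $U$ is a combination of $1/t$, $1$ and $t$ with positive coefficients, so it is strictly convex and grows linearly. The function $V$ is concave and is $o(t)$ at infinity. Also $U(1)=V(1)=1/c_K$. Thus $U-V$ is strictly convex, vanishes at $1$, and is positive for large $t$.

If $(U-V)'(1)\ge0$, then $U>V$ on $(1,\infty)$. In that case $H$ is strictly decreasing there, which contradicts $H(1)=H(\infty)$. Hence $(U-V)'(1)<0$. There is then a $t_1>1$ such that $U-V$ is positive on $(0,1)$, negative on $(1,t_1)$ and positive on $(t_1,\infty)$. So $H$ decreases to $H(1)=0$, increases up to $t_1$, and then decreases to $H(\infty)=0$. It is therefore nonnegative.

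\emph{Property 3.} We have $1-\omega(w)=\int_0^1\frac{aw}{1+aw}\,da\ge\frac w{2(1+w)}$. For $\lambda=I/N$ this gives
\[
\lambda-j_K(e^\lambda)\ge\int_1^{e^\lambda}\frac{ds}{2(s+K-1)}=\frac12\log\Big(1+\frac{e^\lambda-1}K\Big).
\]
Multiply by $N$ and use Eq.~\ref{eq:concave}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\begin{proof}
Fix $x$. Let $r,r_1,\dots,r_K$ be the values of the density $p(y\mid x)/p(y\mid x')$ at independent draws from $p(y\mid x')$. They lie in $[0,B]$ and have mean one. Let $\bar r$ be the average of $r_1,\dots,r_K$. The conditional MI is the mean over $x$ of $\E\varphi(r)$. By Lemma~\ref{lem:basic}(a), the bias is the mean over $x$ of $\E\varphi(\bar r)$.

Let $s_1,\dots,s_K$ be independent variables equal to $B$ with probability $1/B$ and to $0$ otherwise. A convex function on $[0,B]$ lies below its chord. Replacing the $r_i$ by the $s_i$ one at a time therefore gives, for every convex $F$,
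\begin{equation}
\E F(r_1+\dots+r_k)\le\E F(s_1+\dots+s_k).
\label{eq:cx}
\end{equation}

\emph{Property 1.} Apply Eq.~\ref{eq:cx} with $k=K$ and $F(t)=\varphi(t/K)$.

\emph{Property 2.} For $z\ge0$ let
\[
\Delta(z)=\E\,\varphi\Big(\frac{z+r}K\Big)-\varphi\Big(\frac{z+1}K\Big)=\frac{z+1}K\,\E\,\varphi\Big(\frac{z+r}{z+1}\Big),
\]
where the second equality uses $\E r=1$. This function is continuous. It is convex because, for $z>0$, Jensen's inequality gives $K\Delta''(z)=\E\frac1{z+r}-\frac1{z+1}\ge0$. Put $Z_k=s_1+\dots+s_{k-1}+K-k$ and
\[
\Psi(t)=\sum_{k=1}^K\E\Big[\frac{Z_k+1}K\,\varphi\Big(\frac{Z_k+t}{Z_k+1}\Big)\Big]\ge0 .
\]
By telescoping and Eq.~\ref{eq:cx},
\begin{equation}
\E\varphi(\bar r)=\sum_{k=1}^K\E\,\Delta(r_1+\dots+r_{k-1}+K-k)\le\sum_{k=1}^K\E\,\Delta(Z_k)=\E\Psi(r).
\label{eq:hybrid}
\end{equation}
We have $\Psi(1)=\Psi'(1)=0$ and
\[
\frac{\Psi''(t)}{\varphi''(t)}=\frac1K\sum_{k=1}^K\E\frac t{Z_k+t},
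\]
which is strictly increasing because $Z_1=K-1>0$. Lemma~\ref{lem:ratio} gives $\E\varphi(\bar r)\le\theta\,\E\varphi(r)$ with $\theta=\Psi(B)/\varphi(B)$.

It remains to show that $\theta\le\eta_{B,K}$. If $r$ has the law of $s_1$, Eq.~\ref{eq:hybrid} is an equality. Hence $\kappa_{B,K}=\E\Psi(s_1)\ge\Psi(B)/B$, and $\theta\le\kappa_{B,K}/(\log B-1+1/B)$. Moreover, $Z_k$ is a conditional expectation of $Z_K$. By Lemma~\ref{lem:ratio} and Jensen's inequality,
\[
\theta\le\frac1K\sum_{k=1}^K\E\frac B{Z_k+B}\le\E\frac B{Z_K+B}=\E\frac1{1+\Bin(K-1,1/B)}=\frac BK\Big(1-\big(1-\tfrac1B\big)^K\Big).
\]

\emph{Property 3.} Fix $x'$. The two values of $x$ give densities $1+\xi(y)$ and $1-\xi(y)$, where $|\xi|\le1$ and $\xi$ has mean zero under $p(y\mid x')$. Let $\xi_1,\dots,\xi_K$ be independent copies, with average $\bar\xi$. Given $x'$, the MI is $\E\Phi(\xi_1)$ and the bias is $\E\Phi(\bar\xi)$, where
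\[
\Phi(t)=\frac{\varphi(1+t)+\varphi(1-t)}2=t^2h(t),\qquad h(t)=\sum_{i\ge1}\frac{t^{2i-2}}{2i(2i-1)} .
\]
The function $h$ is convex, so $h(\bar\xi)\le\frac1K\sum_kh(\xi_k)$. By symmetry,
\[
\E\Phi(\bar\xi)\le\E\big[\bar\xi^{\,2}h(\xi_1)\big]=\frac{\E[\xi_1^2h(\xi_1)]+(K-1)\,\E[\xi_1^2]\,\E[h(\xi_1)]}{K^2}\le\frac{\E\Phi(\xi_1)}K .
\]
The cross terms vanish because each contains an independent factor with mean zero. The last step holds because $h(\xi_1)$ is an increasing function of $\xi_1^2$, so the two have nonnegative covariance.

\emph{Property 4.} At every nonnegative integer, a convex function lies on or above the line through its values at $0$ and $1$. Its mean therefore cannot decrease when a Bernoulli variable is replaced by a Poisson variable with the same mean. Do this $K$ times. For $P\sim\mathrm{Poisson}(1)$ we obtain
\[
\kappa_{K,K}\le\E\varphi(P)=\E\log(1+P)=e^{-1}\sum_{k\ge1}\frac{\log(1+k)}{k!}=0.5734\ldots
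\]
Finally, $\log(1+t)\le t-t^2/2+t^3/3$ implies $\varphi(1+t)\le t^2/2-t^3/6+t^4/3$ for $t\ge-1$. The average of the $s_k$ has variance $(B-1)/K$, and its third and fourth central moments are $O_B(K^{-2})$. This gives the second estimate.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}
\label{app:list}

\begin{proof}
The list consists of $m$ independent draws from $p(x)$ and is independent of $J$.

\emph{Property 1.} Given $x^{n-1}$, the subview $x^n$ is uniform on $B$ values. So $p(\cdot\mid x^{n-1})$ is the average of $B$ laws, one of which is $p(\cdot\mid x^n)$.

\emph{Property 2.} By the chain rule, the sum is $I(J;y\mid x^1)=I(J;y,x^1)$. This equals $C_m$ by Lemma~\ref{lem:basic}(a) with the views exchanged.

\emph{Property 3.} Divide a list of $Km$ candidates for $x$ into $K$ blocks of length $m$. Let $J_1$ be the block containing $x$ and $J_2$ its position in that block. By Lemma~\ref{lem:basic}(a) and the chain rule,
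\[
C_{Km}=I(J_1;y,\text{list})+I(J_2;y,\text{list}\mid J_1).
\]
Block $J_1$ and $y$ have the joint law of $(x^1,y)$, and the other blocks are independent draws from the marginal of $x^1$. The first term is thus $I_K(y;x^1)\ge0$, and the second is $C_m$. Now apply property 2 of Proposition~\ref{prop:ceiling} to the pair $(y,x^1)$, with $N=1$ and with $y$ as its own subview. It gives $I_K(y;x^1)\le\Gamma_KI_K(x^1;y)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:digit}}
\label{app:digit}

\begin{proof}
Write $\eta=\eta_{B,K}$ and $m=B^{N-1}$. Let $L_d$ and $R_a$ be the density ratios of the pairs $(z,y)$ and $(x^1,y)$. For fixed $a$, the product $az$ is uniform, so every step with $n\ge2$ reveals a uniform digit. By Proposition~\ref{prop:tight}, these terms sum to at least $(1-\eta)\,\E\log(L_d/R_a)$. The first term is nonnegative, and by Lemma~\ref{lem:basic}(b) it is at least $\E\log\frac{KR_a}{R_a+K-1}$. The whole sum is therefore at least
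\begin{equation}
(1-\eta)\,\E\log\frac{KL_d}{R_a+K-1}.
\label{eq:digit}
\end{equation}
We have $R_a=\frac1m\sum_vL_d(z+a^{-1}v,y)$, where $v$ runs over the $m$ elements supported on the last $N-1$ coordinates. If $v\ne0$ and $a$ is uniform and nonzero, then $z+a^{-1}v$ is uniform on the elements other than $z$. Since $\sum_{z'}L_d(z',y)=B^d$, the corresponding summand has mean at most $\rho_d=B^d/(B^d-1)$. Consequently
\[
\E_aR_a+K-1\le\rho_d\,\frac{L_d+M-1}m .
\]
By Jensen's inequality, the average of Eq.~\ref{eq:digit} over $a$ is at least $(1-\eta)(\E_0\tilde f(L_d)-\log\rho_d)$, where
\[
\tilde f(t)=t\log\frac{Mt}{t+M-1}-\Big(1-\frac1M\Big)(t-1).
\]
We have $\tilde f(1)=\tilde f'(1)=0$ and $\tilde f''/f_M''=\frac{M-1}{t+M-1}$. In particular $\tilde f\ge0$. The digits of $u$ determine $x$, and $u$ is independent of $y$ given $x$. By martingale convergence, $L_d\to L$ almost surely under the product law of $u$ and $y$. Fatou's lemma gives $\liminf_d\E_0\tilde f(L_d)\ge\E_0\tilde f(L)$.

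Finally, apply Lemma~\ref{lem:ratio} to $F=f_M-\tilde f$ and $G=f_M$ on $[0,T]$, and let $T\to\infty$. Since $F(T)/G(T)\to(1-1/M)/\log M$, we get $\tilde f\ge(1-1/\log M)f_M$. Lemma~\ref{lem:basic}(c) with the views exchanged gives $\E_0f_M(L)\ge C_M$. This proves the claim for $M\ge3$. For $M=2$ the claimed lower bound is negative, so there is nothing to prove.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:budget}}
\label{app:budget}

\begin{proof}
\emph{Property 1.} Use $N+1$ list subviews with $B=2$. The first term is nonnegative, and each later step reveals a fair bit. Property 3 of Proposition~\ref{prop:tight} and property 2 of Proposition~\ref{prop:list} give $D_{N+1,K}\ge(1-1/K)C_{2^N}$. By Lemma~\ref{lem:basic}(b),
\begin{equation}
C_M\ge\E\log\frac{ML}{L+M-1}.
\label{eq:CM}
\end{equation}
The integrand is bounded in absolute value by $|\log L|$, so $C_M\to I$. Since a subview may be repeated, $D_{N,K}$ is nondecreasing in $N$, and the bound on its limit follows.

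For optimality, let $x$ and $y$ be uniform signs with correlation $\rho\in(0,1)$. Given any subview, both values of $y$ have probability in $[\frac{1-\rho}2,\frac{1+\rho}2]$. Every conditional density ratio is thus at least $r_-=\frac{1-\rho}{1+\rho}$. Comparing second derivatives shows that $f_K\le\frac{K-1}{K-1+r_-}\,\varphi$ on $[r_-,\infty)$. Lemma~\ref{lem:basic}(c) and the chain rule give $D_{N,K}\le\frac{K-1}{K-1+r_-}\,I$ for all $N$. The factor tends to $1-1/K$ as $\rho\to0$.

\emph{Property 2.} Suppose that $D_{N,K}\ge(1-\epsilon)I$, and let $\lambda=I/N$. Property 3 of Proposition~\ref{prop:ceiling} gives $K\ge(e^\lambda-1)/(e^{2\epsilon\lambda}-1)$. Hence
\[
K-1\ge\frac{e^{(1-2\epsilon)\lambda}-1}{1-e^{-2\epsilon\lambda}}\ge\frac{e^{(1-2\epsilon)\lambda}-1}{2\epsilon\lambda}\ge\frac{(1-2\epsilon)^2\beta\lambda}\epsilon .
\]
Multiply by $N=I/\lambda$.

\emph{Property 3.} Let $B=e^{\lambda_*}=4.92\ldots$ and $N=1+\lceil I/\lambda_*\rceil$. Since $B$ is not an integer, we shorten the list by random selection. Put $m_N=1$ and $m_{n-1}=\lfloor Bm_n\rfloor$. From $m_{n-1}-\frac1{B-1}\ge B\big(m_n-\frac1{B-1}\big)$ we get $m_1\ge B^{N-1}/2\ge e^I/2$.

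Hide $x$ at a uniform position $J$ in a list of length $m_1$, and let $S_1$ be the set of all positions. Choose $S_n$ uniformly among the subsets of $S_{n-1}$ that have size $m_n$ and contain $J$. Let $x^n$ consist of the list and $S_1,\dots,S_n$. Given $x^n$, the position $J$ is uniform on $S_n$. Therefore
\[
p(\cdot\mid x^n)\le\frac{m_{n-1}}{m_n}\,p(\cdot\mid x^{n-1})\le B\,p(\cdot\mid x^{n-1})\qquad(n\ge2).
\]
As in Sec.~\ref{app:list}, the conditional MI terms with $n\ge2$ sum to $C_{m_1}$. Property 1 of Proposition~\ref{prop:tight} gives
\[
D_{N,K}\ge C_{m_1}-(N-1)\,\kappa_{B,K}.
\]
Since $\frac{ML}{L+M-1}\ge\frac12\min\{L,M\}$, Eq.~\ref{eq:CM} gives $C_{m_1}\ge\E\min\{\log L,I\}-2\log2$. The variable $\log L$ is a sum of $\ell$ independent copies of an integrable variable. By the law of large numbers in $L^1$, $C_{m_1}\ge(1-o(1))I$. For fixed $K$ it follows that
\[
\liminf_{\ell\to\infty}D_{N,K}/I\ge1-\kappa_{B,K}/\lambda_* .
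\]
By property 4 of Proposition~\ref{prop:tight}, there is an absolute integer $K_0\ge1$ such that $\kappa_{B,K}<\frac{B-1}{2(K-K_0)}$ for all $K>K_0$. Choose $K=K_0+\lceil\frac{B-1}{2\epsilon\lambda_*}\rceil$. Then $\kappa_{B,K}<\epsilon\lambda_*$, so $D_{N,K}\ge(1-\epsilon)I$ for all large $\ell$. Finally,
\[
\frac{N(K-1)}I\ \longrightarrow\ \frac{K-1}{\lambda_*}\ \le\ \frac\beta\epsilon+\frac{K_0}{\lambda_*}. \qedhere
\]
\end{proof}

\end{document}
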